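\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Part}[1]{\bigskip\noindent{\bf\Large #1}}

\begin{document}
\title{Superfast Refinement of Low Rank Approximation under the $l_1$-Norm:
Matching Lower and Upper Bounds for Fixed Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pan, Luan, Svadlenka, and Zhao asked whether a crude low rank approximation
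({\em LRA}), accurate under the Frobenius or spectral norm, can be refined under
the entrywise $l_1$-norm {\em superfast}, that is, at a cost sublinear in the
number of entries. We answer this question for every fixed rank $r$.

Let a real $m\times n$ matrix $W$ lie within distance $\eta\,\sigma_r(W_0)$ of a
given rank-$r$ matrix $W_0$, where $\eta\le1/2$. For a fixed $\alpha>1$ we seek,
with probability $2/3$, a matrix of rank at most $r$ whose $l_1$-error is within
a factor $\alpha$ of the optimum. If the distance is measured in the Frobenius
norm, then $\Theta(m+n+\eta^2mn)$ entries of $W$ are necessary and sufficient.
For the spectral norm there is a threshold at $\alpha=2$: the bound is
$\Theta(m+n+\eta^{4/3}mn)$ for $\alpha<2$ and $\Theta(m+n+\eta^2mn)$ for
$\alpha>2$.

The lower bounds cover all adaptive randomized algorithms, and their terms of
order $mn$ persist when $W_0$ is the truncated SVD of $W$. Our algorithm attains
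the same orders in exact arithmetic operations, with constants that are
exponential in a polynomial of the rank and the inverse accuracy.
\end{abstract}

\section{Introduction}

\subsection{LRA under the $l_1$-norm, its refinement, and our goal}

For a real matrix $M$ write $\|M\|_1:=\sum_{i,j}|M_{ij}|$ and
$$\opt_k(M):=\min_{\rank(Y)\le k}\|M-Y\|_1 .$$
This error measure is the standard robust alternative to the Frobenius norm
$\|\cdot\|_F$ and the spectral norm $\|\cdot\|$.

An algorithm that reads few entries can miss the only nonzero entry of its input.
Superfast LRA therefore needs side information. Pan, Luan, Svadlenka, and Zhao
\cite{PLSZ17} proposed to take this information from a crude LRA, which they
refine under the Frobenius norm. Their third closing research challenge asks
whether a crude LRA under the Frobenius or spectral norm can be refined superfast
under the $l_1$-norm. Our goal is to find the exact order of the cost of this
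task. The refinement in \cite{PLSZ17} rests on a perturbation bound for errors
that are small relative to the $r$th singular value, and we measure the quality
of the crude LRA on that scale.

\begin{definition}\label{defprob} {\em The refinement problem.}
Let $r\ge1$, $\min\{m,n\}\ge2r$, $0<\eta\le1/2$, and $\alpha>1$. An algorithm is
given these parameters and two factors, of sizes $m\times r$ and $r\times n$, of
a matrix $W_0$ of rank $r$. It may adaptively read entries of a matrix
$W\in\mathbb R^{m\times n}$ that satisfies
$$\|W-W_0\|_F\le\eta\,\sigma_r(W_0)\ \ \text{({\em Frobenius promise})}
\quad\text{or}\quad
\|W-W_0\|\le\eta\,\sigma_r(W_0)\ \ \text{({\em spectral promise})}.$$
It has {\em ratio} $\alpha$ if, for every such input, with probability at least
$2/3$ it outputs the factors of a matrix $X$ with $\rank(X)\le r$ and
$\|W-X\|_1\le\alpha\,\opt_r(W)$.
\end{definition}

All costs are for the worst case. We count flops in exact real arithmetic.
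Reading an entry or drawing a random number costs one flop, and the SVD of an
$r\times r$ matrix costs $\poly(r)$ flops. Here $\poly(x)$ stands for a quantity
bounded by $Cx^C$ for an absolute constant $C$. We assume nothing about the
coherence of $W$ or the distribution of $W-W_0$.

\subsection{Our two main results}

Our {\bf first main result} limits every algorithm.

\begin{theorem}\label{thlow}
There is an absolute constant $c>0$ such that an algorithm of ratio $\alpha$
reads at least

(i) $c\,\big(r(m+n)+\eta^2mn/\alpha^2\big)$ entries under either promise, and

(ii) $c\,(2-\alpha)^5\eta^{4/3}mn$ entries under the spectral promise if
$\alpha<2$.

\noindent Both bounds hold even if the output may have any rank.
\end{theorem}

Our {\bf second main result} is a matching algorithm. We treat three cases
together by means of two parameters, $\theta$ and $\beta$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
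Case & Promise & $\theta$ & $\beta$ & Ratio & $\mathcal T:=m+n+\eta^{1/\theta}mn$\\\hline
F & Frobenius & $1/2$ & $0$ & $1+\epsilon$ & $m+n+\eta^2mn$\\
S1 & spectral & $3/4$ & $0$ & $1+\epsilon$ & $m+n+\eta^{4/3}mn$\\
S2 & spectral & $1/2$ & $1$ & $2+\epsilon$ & $m+n+\eta^2mn$\\\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thup}
Let $0<\epsilon\le1$. In each of the three cases there is an algorithm of ratio
$1+\beta+\epsilon$ that reads at most $\Gamma\mathcal T$ entries and uses at most
$\Gamma\mathcal T+2^{\poly(r/\epsilon)}(m+n)$ flops. Here
$\Gamma=\poly(r/\epsilon)$ in Cases F and S1, and $\Gamma=(2r/\epsilon)^{O(r)}$
in Case S2.
\end{theorem}

\begin{corollary}\label{comain}
Fix $r$ and $\alpha>1$. Uniformly in $m$, $n$, and $\eta$, the least number of
entries and the least number of flops for ratio $\alpha$ are both

(i) $\Theta(m+n+\eta^2mn)$ under the Frobenius promise,

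(ii) $\Theta(m+n+\eta^{4/3}mn)$ under the spectral promise if $\alpha<2$,

(iii) $\Theta(m+n+\eta^2mn)$ under the spectral promise if $\alpha>2$.

\noindent As $\min\{m,n\}\to\infty$, under either promise the cost is $o(mn)$ if
and only if $\eta\to0$.
\end{corollary}

\subsection{The origin of the exponents and our techniques}

Let $\sigma_r(W_0)=1$. A constant $p\times p$ block of Frobenius norm $\eta$ has
$l_1$-norm $\eta p$. For $p$ of order $1/\eta$ it can outweigh the weakest
component of $W_0$, and locating it takes about $mn/p^2$ entries. A pseudorandom
block of spectral norm $\eta$ has $l_1$-norm of order $\eta p^{3/2}$, and so it
matters already for $p$ of order $\eta^{-2/3}$. The spectral norm forces the mean
of its entries to be nearly zero, but the best constant fit under the $l_1$-norm
is their median. Passing from the mean to the median can reduce the error by
almost a factor of 2, and never by more.

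The main work is to prove that these simple inputs are the hardest ones. We show
that the entries at which the current approximation can be improved are
accessible to random sampling, apart from those in a few small rectangles, which
the promise controls. Then $r$ steps of cross-approximation ({\em C-A}) with
sampled pivots give a ratio independent of $m$ and $n$. Finally, a few sampled
rows and columns yield a nonnegative rank-one matrix that dominates nearly all of
the attainable improvement. After division by this matrix, refinement becomes a
bounded labeling problem, which we solve from a few more rows and columns.

\subsection{Related works}

Exact LRA under the $l_1$-norm is NP-hard already for $r=1$ \cite{GV18}. Song,
Woodruff, and Zhong \cite{SWZ17} obtained ratio $\poly(r)\log n$ in input
sparsity time, and Chierichetti et al.\ \cite{CGK17} analyzed column selection.
Ban et al.\ \cite{BBB19} reached ratio $1+\epsilon$ in time
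$(mn)^{\poly(r/\epsilon)}$ for entries of bounded bit length. Mahankali and
Woodruff \cite{MW21} reached it in time $2^{\poly(r/\epsilon)}+\poly(mn)$ with
output rank $3r$. They apply an additive error algorithm to the residual of a
crude solution, and we reuse that idea. All these algorithms read every nonzero
entry.

Sublinear algorithms with relative error are known for positive semidefinite
matrices under the Frobenius norm \cite{MW17} and, with stronger access to the
input, for rank one under the $l_0$-error \cite{BKW17}. Luan and Pan \cite{LP19}
developed the refinement of \cite{PLSZ17} further, for Euclidean error measures.
We know of no earlier sublinear upper bound for the problem of Definition
\ref{defprob}, and of no lower bound in terms of $\eta$.

Several of our tools are adapted from earlier work. Planted blocks are a standard
source of query lower bounds; see, e.g., \cite{MW17}. Sampling by norms goes back
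to \cite{FKV04}, and random trial entries are used for C-A pivoting in
\cite{S14}. Gilles and Wilber \cite{GW26} draw pivots according to the squared
entries of the residual, whereas we use their absolute values. Lemma \ref{lebasis}
constructs a well-conditioned basis in the sense of \cite{DDH09} by the
determinant argument of \cite{AK08}. Our norm $\|\cdot\|_\square$ is equivalent
to the cut norm of \cite{FK99}. Lemma \ref{lecomp} is a variant of the Scheff\'e
test \cite{DL01}, and Section \ref{slabel} uses the exhaustive sampling of
\cite{AKK99} and \cite{GGR98}.

\subsection{Organization of the paper}

PART I contains auxiliary results (Section \ref{sbasic}) and the proof of Theorem
\ref{thlow} (Section \ref{shard}).

PART II proves Theorem \ref{thup}. We sample the residual in Section
\ref{ssample}, analyze the C-A stage in Section \ref{sca}, and refine its output
in Section \ref{srefine}.

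PART III lists the questions that remain open.

\Part{PART I. AUXILIARY RESULTS AND LOWER BOUNDS}

\section{Basic Definitions and Properties}\label{sbasic}

\subsection{Norms, bases, and envelopes}

$M_{i,:}$ and $M_{:,j}$ denote a row and a column of a matrix $M$. A {\em
rectangle} is a set of positions of the form $\mathcal I\times\mathcal J$. For a
nonnegative vector $x$ write $x(\mathcal I):=\sum_{i\in\mathcal I}x_i$, and
similarly for matrices. Write $t_+:=\max\{t,0\}$. For an $m\times n$ matrix $M$
define
$$\|M\|_\square:=\max_{\|x\|_\infty,\|y\|_\infty\le1}x^TMy,\qquad\text{so that}\qquad
\|M\|_\square\le\min\{\|M\|_1,\sqrt{mn}\,\|M\|\}.$$
The norm $\|\cdot\|_1$ is submultiplicative and dominates the spectral norm. Low
rank matrices are always stored by their factors.

\begin{lemma}\label{lebasis}
Given a basis of a $d$-dimensional subspace of $\mathbb R^m$, in $m\poly(d)$
flops one can compute a basis matrix $F$ of it and a matrix
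$\Phi\in[-1,1]^{m\times d}$ such that $\Phi^TF=I_d$ and $\|F_{:,t}\|_1\le2$ for
all $t$.
\end{lemma}

\begin{proof}
For $t=1,\dots,d$ obtain $b_t$ from the $t$th given vector by subtracting a
combination of $b_1,\dots,b_{t-1}$ so that $\phi_s^Tb_t=0$ for $s<t$. Scale it to
$\|b_t\|_1=1$ and put $\phi_t:=\sign(b_t)$. The matrix $H=(\phi_s^Tb_t)_{s,t}$ is
triangular with unit diagonal, which also makes the subtraction possible. Let
$\Phi:=(\phi_1|\dots|\phi_d)$ and $F:=(b_1|\dots|b_d)H^{-1}$, so that
$\Phi^TF=I_d$.

While $\|F_{:,t}\|_1>2$ for some $t$, replace $\phi_t$ by $\sign(F_{:,t})$ and
recompute $H$ and $F$. This multiplies $\det H$ by $\|F_{:,t}\|_1>2$. The entries
of $H$ lie in $[-1,1]$, and so $|\det H|\le d^{d/2}$. Hence there are at most
$\frac d2\log_2d$ replacements.
\end{proof}

\begin{corollary}\label{coenv}
The following objects can be computed in $(m+n)\poly(d)$ flops, where $d=r$ in
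claim (ii).

(i) A matrix $Z$ of rank at most $d$ has a factorization $Z=FY^T$ with
$\rank(Z)$ columns in each factor, $\|F_{:,t}\|_1\le2$, and
$\|Y_{:,t}\|_1\le\|Z\|_\square$. It also has an {\em envelope} $(\mu,x,y)$, where
$x$ and $y$ are probability vectors and
$$|Z_{ij}|\le\mu x_iy_j\ \text{ for all }i,j,\qquad\mu\le2d^2\|Z\|_\square .$$

(ii) A matrix $X$ of rank at most $r$ has a factorization $X=U\Sigma V^T$ with
$\Sigma=\diag(s_t)_{t=1}^r$, $s_1\ge\dots\ge s_r\ge0$, and there are matrices
$P,Q$ with $PU=QV=I_r$. The columns of $U,V$ have $l_1$-norms at most $2r$, and
the columns of $P,Q$ have Euclidean norms at most 1.
\end{corollary}

\begin{proof}
(i) Apply Lemma \ref{lebasis} to the column space and put $Y:=Z^T\Phi$. Then
$|Z_{ij}|\le\|F_{i,:}\|_1\|Y_{j,:}\|_1$, and we take $\mu:=\|F\|_1\|Y\|_1$.

(ii) Extend the column and row spaces to dimension $r$, and let $(F,\Phi)$ and
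$(F',\Phi')$ be given by Lemma \ref{lebasis}. Write $X=rFCF'^T$ and compute an
SVD $C=O\Sigma O'^T$. Take $U:=\sqrt rFO$, $V:=\sqrt rF'O'$,
$P:=O^T\Phi^T/\sqrt r$, and $Q:=O'^T\Phi'^T/\sqrt r$.
\end{proof}

With the factorization of claim (ii) we associate the probability vectors
$u_i:=\|U_{i,:}\|_1/\|U\|_1$ and $v_j:=\|V_{j,:}\|_1/\|V\|_1$. They satisfy
\begin{equation}\label{equv}
\|U_{i,:}\|_1\le2r^2u_i,\qquad\|V_{j,:}\|_1\le2r^2v_j .
\end{equation}

\subsection{Low rank matrices near a given one}

Let $X=U\Sigma V^T$ be as above, let $\Delta>0$, and put
$S:=\diag(\max\{s_t,\Delta\})_{t=1}^r$. For $A\in\mathbb R^{m\times r}$ and
$B\in\mathbb R^{n\times r}$ define a matrix of rank at most $r$ by
\begin{equation}\label{eqchart}
X(A,B):=(U\Sigma+A)(V+BS^{-1})^T=X+AV^T+U\Sigma S^{-1}B^T+AS^{-1}B^T .
\end{equation}
The next bound does not depend on the norm or the condition number of $X$.

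\begin{lemma}\label{lechart}
There is $\Gamma_0=\poly(r)$, $\Gamma_0\ge1$, with the following property. If
$\rank(X_\star)\le r$ and $\|X_\star-X\|_1\le\Delta/2$, then $X_\star=X(A,B)$ for
some $A,B$ with $\max\{\|A\|_1,\|B\|_1\}\le\Gamma_0\Delta$.
\end{lemma}

\begin{proof}
Let $k$ be the number of indices $t$ with $s_t\ge\Delta$. Subscripts 1 and 2
refer to the first $k$ and the last $r-k$ indices. Write $Z:=X_\star-X$ and
$C:=P_1ZQ_1^T$. Then $\|C\|\le\|Z\|_1\le\Delta/2$, and so
$\|(I+\Sigma_1^{-1}C)^{-1}\|\le2$. Put
$$A_1:=(ZQ_1^T-U_1C)(I+\Sigma_1^{-1}C)^{-1},\qquad B_1:=Z^TP_1^T .$$
Both have $l_1$-norm at most $\poly(r)\Delta$, because the entries of $P$ and $Q$
lie in $[-1,1]$. We have $X_\star Q_1^T=U_1\Sigma_1+ZQ_1^T$,
$P_1X_\star=\Sigma_1V_1^T+P_1Z$, and $P_1X_\star Q_1^T=\Sigma_1+C$. Therefore
$$Y_1:=(U_1\Sigma_1+A_1)(V_1+B_1\Sigma_1^{-1})^T
=X_\star Q_1^T(P_1X_\star Q_1^T)^{-1}P_1X_\star .$$
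By Wedderburn's rank reduction formula \cite{CFG95}, the matrix
$Y_2:=X_\star-Y_1$ has rank $\rank(X_\star)-k\le r-k$. Moreover
$$Y_2=Z+U_2\Sigma_2V_2^T-A_1V_1^T-U_1B_1^T-A_1\Sigma_1^{-1}B_1^T,$$
and so $\|Y_2\|_1\le\poly(r)\Delta$. Apply Corollary \ref{coenv}(i) to $Y_2^T$ and
pad the factors with zeros to $r-k$ columns. This gives $Y_2=GF^T$ with
$\|F\|_1\le2r$ and $\|G\|_1\le r\|Y_2\|_1$. It remains to take
$A_2:=G-U_2\Sigma_2$ and $B_2:=\Delta(F-V_2)$.
\end{proof}

\subsection{Two lemmas on rectangles}

The large entries of an envelope nearly fill a few rectangles.

\begin{lemma}\label{lestair}
Let $x,y$ be probability vectors, $t>0$, and $0<\delta\le1$. The set
$\{(i,j):x_iy_j>t\}$ contains at most $3/\delta$ disjoint rectangles, each with
at most $1/t$ positions, such that the sum of $x_iy_j$ over the rest of this set
is at most $\delta$.
\end{lemma}

\begin{proof}
The whole set has at most $1/t$ positions. Let $x_1\ge x_2\ge\cdots$, so that the
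sets $\mathcal J_i:=\{j:x_iy_j>t\}$ decrease. Cut the row indices greedily into
intervals, each being a maximal run of $x$-mass at most $\delta$ or a single
index of larger mass. Two consecutive intervals have total mass above $\delta$,
and so there are at most $2/\delta+1$ intervals. For an interval $[i,i']$ take
the rectangle $[i,i']\times\mathcal J_{i'}$. The remaining positions in these
rows lie in the columns of $\mathcal J_i\setminus\mathcal J_{i'}$. These column
sets are pairwise disjoint, and they are empty when $i=i'$.
\end{proof}

The coefficient 1 at $\|N\|_1$ in the next lemma is responsible for the threshold
$\alpha=2$.

\begin{lemma}\label{lecut}
If $\rank(M)\le d$ and $0<\delta<1$, then for every matrix $N$ of the same size
$$(1-\delta)\|M\|_1\le\|N\|_1+(12d/\delta)^d\,\|M+N\|_\square .$$
\end{lemma}

\begin{proof}
Let $M\ne0$ and write $M=FY^T$ as in Corollary \ref{coenv}(i). Write
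$F_{i,:}=a_iz_i^T$ with $a_i\ge0$ and $\|z_i\|_1=1$, so that $\sum_ia_i\le2d$.
The unit $l_1$-sphere has a $\frac{\delta}{4d}$-net of at most
$q:=(12d/\delta)^d$ points. Let $z_i'$ be a net point nearest to $z_i$, and let
$T$ be the matrix with rows $\sign(Yz_i')^T$. Then
$$\langle T,M\rangle\ge\sum_ia_i\big(\|Yz_i\|_1-2\|Y(z_i-z_i')\|_1\big)
\ge\|M\|_1-2\cdot2d\cdot\frac{\delta}{4d}\|M\|_1 .$$
The matrix $T$ has at most $q$ distinct rows. Hence
$\langle T,M+N\rangle\le q\|M+N\|_\square$, while
$|\langle T,N\rangle|\le\|N\|_1$.
\end{proof}

\section{Hard Inputs: the Proof of Theorem \ref{thlow}}\label{shard}

In this section $W_0:=\diag(I_r,O)$, so that $\sigma_r(W_0)=1$. We consider an
algorithm of ratio $\alpha$ that reads at most $q$ entries, and we do not
restrict the rank of its output. By symmetry let $m\ge n$.

\subsection{The linear term}

Fill the last $m-r$ entries of the first $r$ columns of $W_0$ with independent
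random values $\pm\eta/\sqrt{mr}$. The resulting matrix $W$ satisfies both
promises and has rank $r$, and so it must be output exactly. If one of the signs
is unread, this happens with probability at most $1/2$. Therefore
\begin{equation}\label{eqlin}
q\ge r(m-r)\ge rm/2 .
\end{equation}

\subsection{Hiding a block}

\begin{lemma}\label{lehide}
Let a $p\times p$ matrix $B$ have norm at most $\eta$ in the norm of the promise,
and let
\begin{equation}\label{eqblock}
\|B\|_1>\alpha\,(1+\opt_1(B)).
\end{equation}
Then $q\ge mn/(48p^2)$.
\end{lemma}

\begin{proof}
For $p>n/2$ this follows from (\ref{eqlin}). Otherwise the lower right zero block
of $W_0$ contains a grid of
$T=\lfloor\frac{m-r}p\rfloor\lfloor\frac{n-r}p\rfloor\ge mn/(16p^2)$ disjoint
$p\times p$ cells. Obtain $W$ by writing $B$ into a uniformly random cell. We can
give up one diagonal entry of $I_r$ and spend the freed rank on $B$, and so
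$\opt_r(W)\le1+\opt_1(B)$. Thus a successful output has error below $\|B\|_1$.

Fix the random choices of the algorithm and run it on the input $W_0$. It visits
at most $q$ cells and outputs a matrix $X$. If $B$ lies in an unvisited cell,
then the output for $W$ is the same. Let $\mu_c$ be the $l_1$-norm of $X$ in cell
$c$. If $B$ lies in $c$, then
$$\|W-X\|_1\ge\|B\|_1-\mu_c+\sum_{c'\ne c}\mu_{c'} ,$$
and the right-hand side is below $\|B\|_1$ for at most one cell. Hence
$(q+1)/T\ge2/3$, and $q\ge T/3$ because $q\ge1$.
\end{proof}

\subsection{Two blocks}

\begin{example}\label{exflat} {\em A constant block.}
Let $p:=\lfloor\alpha/\eta\rfloor+1\le2\alpha/\eta$, and let all entries of $B$
equal $\eta/p$. Then $\|B\|=\|B\|_F=\eta$, $\opt_1(B)=0$, and
$\|B\|_1=\eta p>\alpha$. Lemma \ref{lehide} and (\ref{eqlin}) prove Theorem
\ref{thlow}(i).
\end{example}

\begin{example}\label{exskew} {\em A block whose mean is far from its median.}
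Let $\alpha<2$. Choose a prime $k$ with $4\le(2-\alpha)k\le8$, and let $p=k^d$ be
the least power of $k$ with $p^{3/2}\ge2k^2/\eta$. Then $p^2\le3k^5\eta^{-4/3}$.
Index the rows and columns by vectors $x,y\in\mathbb F_k^d$, and define
$$\bar B_{xy}:=\begin{cases}1-k&\text{if }x\cdot y=1,\\1&\text{otherwise,}\end{cases}
\qquad B:=\frac{\eta}{k\sqrt p}\,\bar B .$$
For a primitive $k$th root of unity $\omega$ we have
$\bar B_{xy}=-\sum_{t=1}^{k-1}\omega^{-t}\omega^{t\,x\cdot y}$. Each matrix
$(\omega^{t\,x\cdot y})_{x,y}$ is $\sqrt p$ times a unitary matrix. Hence
$\|B\|\le\eta$.

Exactly $p(p-1)/k$ pairs satisfy $x\cdot y=1$. Comparison with the matrix of ones
gives $\opt_1(\bar B)\le p(p-1)$, whereas
$$\|\bar B\|_1=p^2+(k-2)\,p(p-1)/k\ge(2-2/k)\,p(p-1).$$
Put $w:=\eta\sqrt p\,(p-1)/k\ge\eta p^{3/2}/(2k)\ge k$. Then $\opt_1(B)\le w$ and
$$\|B\|_1\ge(2-2/k)w\ge(\alpha+2/k)w\ge\alpha w+2>\alpha(1+w).$$
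Thus (\ref{eqblock}) holds, and Lemma \ref{lehide} proves Theorem
\ref{thlow}(ii).
\end{example}

\begin{remark}
In both examples $\|B\|<1$. Hence $W_0$ is the rank-$r$ SVD-truncation of $W$,
which is optimal under both the Frobenius and the spectral norm.
\end{remark}

\begin{remark}\label{relines}
Let $p\le n/4$. A row or column meets at most a fraction $4p/n$ of the $T\ge4$
cells. An algorithm that reads only whole rows and columns, as C-A iterations do,
therefore needs at least $n/(10p)$ of them. For $m=n$ and fixed $\alpha$ this
means $\Omega(\eta n^2)$ entries in Example \ref{exflat} and
$\Omega(\eta^{2/3}n^2)$ in Example \ref{exskew}. Thus an optimal algorithm must
also probe single entries.
\end{remark}

\Part{PART II. SUPERFAST REFINEMENT}

\medskip

Throughout this part we fix one of Cases F, S1, and S2 and a parameter
$0<\delta\le1/300$. Write $\sigma:=\sigma_r(W_0)$, $E:=W-W_0$, and
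$\opt:=\opt_r(W)$. Let $X_\star$ attain this optimum, and put $N:=W-X_\star$.
Either promise implies that
\begin{equation}\label{eqsigma}
\|W-Y\|_1\ge\|W_0-Y\|-\|E\|\ge\sigma/2\qquad\text{if }\rank(Y)<r .
\end{equation}
Let $C_*:=1$ in Cases F and S1 and $C_*:=2(24r/\delta)^{2r}$ in Case S2. Call a
computation {\em cheap} if it uses at most $C_*^2\poly(r/\delta)\mathcal T$
flops, including the reading of entries.

\section{Superfast Sampling of a Residual}\label{ssample}

\subsection{The gain and three samplers}

Let $X=U\Sigma V^T$ be a known matrix of rank at most $r$, with the vectors $u,v$
of (\ref{equv}). Write $R:=W-X$ and $D:=\|R\|_1\ge\opt$, and let $D>0$. The
algorithms do not know $D$. Define the {\em gain} at a position by
$$g_{ij}:=(|R_{ij}|-|N_{ij}|)_+ .$$
The total gain is at least $D-\opt$. The matrix $X_\star-X$ has rank at most $2r$
and $l_1$-norm at most $2D$. By Corollary \ref{coenv}(i) there are probability
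vectors $x,y$, used only in the analysis, such that
\begin{equation}\label{eqgain}
g_{ij}\le|R_{ij}|,\qquad g_{ij}\le|(X_\star-X)_{ij}|\le\kappa Dx_iy_j,\qquad
\kappa:=16r^2 .
\end{equation}
Define
$$\Gamma_1:=\frac{256r^2\Gamma_0^2}{\delta},\qquad
\Lambda:=\frac\kappa\delta\Big(\frac{3\kappa\Gamma_1C_*}{\delta^2}\Big)^2,\qquad
\tau:=\Lambda\eta^{1/\theta}\sigma .$$

\begin{algorithm}\label{algsample} {\em Three samplers.}
\begin{description}
\item[{\sc Input:}] The factors of $W_0$ and $X$, and access to $W$.
\item[{\sc Output:}] A position $(i,j)$ with $R_{ij}\ne0$, or failure.
\item[{\sc Initialization:}] Compute an envelope $(\mu,a,b)$ of $W_0-X$. Write
$$f_{ij}:=\tau+\mu a_ib_j/\delta,\qquad
K:=\Gamma_1\Lambda\eta^{1/\theta}mn+(8r^2/\delta)(1+\Gamma_1\sqrt{mn}).$$
\item[{\sc Computations:}] Run one of the following.
\begin{enumerate}
\item Make at most $\lceil K/\delta^2\rceil$ trials. In a trial draw $(i,j)$ with
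probability $f_{ij}/\|f\|_1$ and read $R_{ij}$. If $|R_{ij}|\le f_{ij}$, then with
probability $|R_{ij}|/f_{ij}$ output $(i,j)$ and stop. Fail if no trial stops.
\item Draw $j$ from $v$ and read $R_{:,j}$. Draw $i$ with probability
$|R_{ij}|/\|R_{:,j}\|_1$, or fail if the column vanishes.
\item Draw $i$ from $u$ and read $R_{i,:}$. Draw $j$ with probability
$|R_{ij}|/\|R_{i,:}\|_1$, or fail if the row vanishes.
\end{enumerate}
\end{description}
\end{algorithm}

The distribution $f/\|f\|_1$ is a mixture of two product distributions. After
linear time pre-processing, a draw from it costs $O(1)$ flops by the alias method
\cite{V91}. Hence all three samplers are cheap.

\subsection{Hidden positions}

Sampler 1 never outputs a position of the {\em hidden} set
$\mathcal H:=\{(i,j):|R_{ij}|>f_{ij}\}$. Write
$D':=\sum_{(i,j)\notin\mathcal H}|R_{ij}|$. Conditionally on success, the sampler
outputs a position $(i,j)\notin\mathcal H$ with probability $|R_{ij}|/D'$.

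\begin{lemma}\label{lehidden}
Let $D\ge\sigma/\Gamma_1$. Then

(i) $g(\mathcal H)\le\beta\,\opt+5\delta D$, and

(ii) if $D'\ge\delta D$, then Sampler 1 fails with probability at most $\delta$.
\end{lemma}

\begin{proof}
(i) We first show that for a rectangle $\mathcal R$ with at most $z$ positions
\begin{equation}\label{eqrect}
\sum_{(i,j)\in\mathcal R}(|E_{ij}|-|N_{ij}|)_+
\le C_*\eta\sigma z^\theta+\beta(1+2\delta)\|N_{\mathcal R}\|_1 ,
\end{equation}
where the subscript $\mathcal R$ denotes a submatrix. We have
$\|E_{\mathcal R}\|_1\le\sqrt z\,\|E_{\mathcal R}\|_F$, which settles Case F. In
Case S1 the shorter side of $\mathcal R$ has length at most $\sqrt z$, and so
$\|E_{\mathcal R}\|_F\le z^{1/4}\eta\sigma$. In Case S2 the left-hand side is at
most $\|M_{\mathcal R}\|_1$ for $M:=E-N=X_\star-W_0$, a matrix of rank at most
$2r$. Apply Lemma \ref{lecut} to $M_{\mathcal R}$ and $N_{\mathcal R}$, and use
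$\|E_{\mathcal R}\|_\square\le\sqrt z\,\eta\sigma$.

On $\mathcal H$ we have $|R_{ij}|>\tau$ and $|(W_0-X)_{ij}|\le\delta|R_{ij}|$.
Since $R=E+(W_0-X)$, it follows that
\begin{equation}\label{eqonH}
g_{ij}\le\delta|R_{ij}|+(|E_{ij}|-|N_{ij}|)_+\qquad\text{on }\mathcal H .
\end{equation}
Put $z:=\kappa D/(\delta\tau)$. At a hidden position with $x_iy_j\le1/z$, bound
(\ref{eqgain}) gives $g_{ij}\le\delta\tau\le\delta|R_{ij}|$. To the positions with
$x_iy_j>1/z$ apply Lemma \ref{lestair} with $\delta/\kappa$ in place of $\delta$.
Apart from a set of gain at most $\delta D$, they lie in at most $3\kappa/\delta$
disjoint rectangles with at most $z$ positions each. By (\ref{eqrect}) and
(\ref{eqonH}),
$$g(\mathcal H)\le2\delta D+\frac{3\kappa}\delta C_*\eta\sigma z^\theta
+\beta(1+2\delta)\,\opt .$$
Since $1/2\le\theta<1$ and $\sigma/D\le\Gamma_1$,
$$\eta\sigma z^\theta=\Big(\frac\kappa{\delta\Lambda}\Big)^\theta
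\Big(\frac\sigma D\Big)^{1-\theta}D\le\frac{\delta^2}{3\kappa C_*}\,D .$$
Claim (i) follows because $\opt\le D$.

(ii) We have $\mu\le8r^2\|R-E\|_\square\le8r^2(D+\sigma\sqrt{mn})$, and so
$\|f\|_1\le KD$. A trial stops with probability $D'/\|f\|_1\ge\delta/K$. All
trials fail with probability at most $e^{-1/\delta}\le\delta$.
\end{proof}

\subsection{The mixture of the samplers}

Let $\pi_{ij}$ be the probability that a uniformly chosen one of the three
samplers outputs $(i,j)$. Define the set of {\em undersampled} positions,
$$\mathcal U:=\{(i,j):\pi_{ij}<|R_{ij}|/(\Gamma_1D)\}.$$

\begin{theorem}\label{thsample}
For every $D>0$ it holds that $g(\mathcal U)\le\beta\,\opt+6\delta D$.
\end{theorem}

\begin{proof}
First let $D\ge\sigma/\Gamma_1$. If $D'<\delta D$, then Lemma \ref{lehidden}(i)
gives the claimed bound even for the total gain. Otherwise
$\pi_{ij}\ge|R_{ij}|/(6D)$ outside $\mathcal H$ by Lemma \ref{lehidden}(ii), and
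so $\mathcal U\subseteq\mathcal H$.

Now let $D<\sigma/\Gamma_1$. Deleting the last term of $U\Sigma V^T$ changes $X$
by at most $4r^2s_r$ in the $l_1$-norm. Hence $D+4r^2s_r\ge\sigma/2$ by
(\ref{eqsigma}), and $s_r\ge\sigma/(16r^2)$. Because of Samplers 2 and 3, every
$(i,j)\in\mathcal U$ satisfies
$$v_j<\frac{3\|R_{:,j}\|_1}{\Gamma_1D}\qquad\text{and}\qquad
u_i<\frac{3\|R_{i,:}\|_1}{\Gamma_1D}.$$
Thus $\mathcal U\subseteq\mathcal I\times\mathcal J$, where $u(\mathcal I)$ and
$v(\mathcal J)$ are at most $3/\Gamma_1$. Apply Lemma \ref{lechart} with
$\Delta=4D$, and sum the absolute values of the last three terms of
(\ref{eqchart}) over $\mathcal I\times\mathcal J$. By (\ref{equv}) and
(\ref{eqgain}),
$$g(\mathcal U)\le2\cdot4\Gamma_0D\cdot2r^2\cdot\frac3{\Gamma_1}
+\frac{(4\Gamma_0D)^2}{s_r}\le2\delta D .\qedhere$$
\end{proof}

\section{C-A with Random Pivots}\label{sca}

\subsection{A single C-A step}

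\begin{lemma}\label{lepivot}
Let $R$ be any matrix with $D=\|R\|_1>0$, and let $k\ge1$. Choose a pivot at
random so that every position $(i,j)$ has probability at most $2|R_{ij}|/D$. Put
$R':=R-R_{:,j}R_{i,:}/R_{ij}$. Then, with probability at least $1-8\delta$,
$$\opt_{k-1}(R')\le(8/\delta^2)\,\opt_k(R).$$
\end{lemma}

\begin{proof}
Write $R=Y+Z$ with $\rank(Y)\le k$ and $\nu:=\|Z\|_1=\opt_k(R)$. Put
$\omega:=\nu/(\delta D)$. Consider the four inequalities
$$\frac{\|R_{:,j}\|_1\|R_{i,:}\|_1}{|R_{ij}|}\le\frac D\delta,\quad
\frac{\|Z_{:,j}\|_1}{\|R_{:,j}\|_1}\le\omega,\quad
\frac{\|Z_{i,:}\|_1}{\|R_{i,:}\|_1}\le\omega,\quad
\frac{|Z_{ij}|}{|R_{ij}|}\le\omega .$$
Under the distribution $|R_{ij}|/D$ the first ratio has mean at most $D$, and the
others have means at most $\nu/D$. By Markov's inequality each bound fails for
our pivot with probability at most $2\delta$. Suppose that all four hold.

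If $\omega\ge1/2$, then $\|R'\|_1\le2D/\delta\le4\nu/\delta^2$. Otherwise
$Y_{ij}\ne0$, and $Y':=Y-Y_{:,j}Y_{i,:}/Y_{ij}$ has rank at most $k-1$. The
column, the row, and the pivot of $Y$ differ from those of $R$ by relative errors
at most $\omega$. Therefore
$$\|R'-Y'\|_1\le\nu+\Big(\frac{(1+\omega)^2}{1-\omega}-1\Big)\frac D\delta
\le\nu+\frac{7\omega D}\delta\le\frac{8\nu}{\delta^2}.\qedhere$$
\end{proof}

\subsection{A ratio independent of the input size}

\begin{lemma}\label{lecomp}
Given two matrices $X,X'$ of rank at most $r$, a cheap test selects one of them.
With probability at least $1-\delta$ its $l_1$-error is at most twice the smaller
of the two errors.
\end{lemma}

\begin{proof}
Let $D_1,D_2$ be the errors, and let $(\mu,a,b)$ be an envelope of $X-X'$, so that
$\mu\le8r^2(D_1+D_2)$. Draw $(i,j)$ with probability $a_ib_j$. The variable
$(|W_{ij}-X_{ij}|-|W_{ij}-X'_{ij}|)/(a_ib_j)$ has mean $D_1-D_2$ and absolute
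value at most $\mu$. By Chebyshev's inequality, with probability at least
$1-\delta$ the average of $\lceil576r^4/\delta\rceil$ draws is within
$(D_1+D_2)/3$ of the mean. In that event its sign identifies the better matrix
whenever one error exceeds twice the other.
\end{proof}

\begin{algorithm}\label{algca} {\em C-A with random pivots.}
\begin{description}
\item[{\sc Input:}] The factors of $W_0$ and access to $W$.
\item[{\sc Output:}] A matrix of rank at most $r$.
\item[{\sc Initialization:}] $X_0:=O$.
\item[{\sc Computations:}]\
\begin{enumerate}
\item For $t=0,\dots,r-1$ run Sampler 1 for $X=X_t$ and $R=W-X_t$. If it outputs
$(i,j)$, put $X_{t+1}:=X_t+R_{:,j}R_{i,:}/R_{ij}$. Otherwise put $X_{t+1}:=X_t$.
\item Scan $X_0,\dots,X_r$, each time keeping the winner of the test of Lemma
\ref{lecomp}. Output the last winner.
\end{enumerate}
\end{description}
\end{algorithm}

\begin{theorem}\label{thca}
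Algorithm \ref{algca} is cheap. With probability at least $1-10r\delta$ its output
has $l_1$-error at most $(16/\delta^2)^r\opt$.
\end{theorem}

\begin{proof}
Let $t<r$ and suppose that $D=\|W-X_t\|_1>8\,\opt$. Since $\rank(X_t)<r$, bound
(\ref{eqsigma}) gives $D\ge\sigma/2$, and so Lemma \ref{lehidden} applies. It
yields
$$D-D'\le g(\mathcal H)+\opt\le2\,\opt+5\delta D\le D/2 .$$
Hence the sampler fails with probability at most $\delta$, and otherwise its
pivot satisfies the assumption of Lemma \ref{lepivot}. With probability at least
$1-9\delta$ we obtain
$$\opt_{r-t-1}(W-X_{t+1})\le(8/\delta^2)\,\opt_{r-t}(W-X_t).$$
Consequently, with probability at least $1-9r\delta$, either some $X_t$ has error
at most $8\,\opt$ or $X_r$ has error at most $(8/\delta^2)^r\opt$. With
probability at least $1-r\delta$ the $r$ tests lose at most a factor of $2^r$.
\end{proof}

\section{Iterative Refinement}\label{srefine}

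We return to the notation $X,R,D,g,x,y,\pi$ of Section \ref{ssample}. Define the
following quantities, all bounded by $\poly(r/\delta)$:
$$\ell_1:=\Big\lceil\frac{2\kappa\Gamma_1}{\delta^3}\Big\rceil,\quad
\Gamma_2:=\frac{4\ell_1^2\kappa^3}{\delta^4},\quad
\ell_2:=\Big\lceil\frac{\Gamma_2}{\delta^2}\Big\rceil,\quad
\Gamma_3:=\frac{4\ell_2}{\delta^2},\quad
L:=\frac{2\Gamma_0\Gamma_2+8r^2\Gamma_0^2\Gamma_3}\delta .$$

\begin{algorithm}\label{algref} {\em A refinement step.}
\begin{description}
\item[{\sc Input:}] The factors of $W_0$ and of a matrix $X$ of rank at most $r$,
and access to $W$.
\item[{\sc Output:}] A matrix $X'$ of rank at most $r$.
\item[{\sc Computations:}]\
\begin{enumerate}
\item Make $\ell_1$ independent draws $(i_t,j_t)$ from $\pi$, and read these rows
and columns of $R$. Form the probability vectors
$$\rho_i:=\frac{u_i}2+\frac1{2\ell_1}\sum_t\frac{|R_{ij_t}|}{\|R_{:,j_t}\|_1},\qquad
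\gamma_j:=\frac{v_j}2+\frac1{2\ell_1}\sum_t\frac{|R_{i_tj}|}{\|R_{i_t,:}\|_1},$$
where a failed draw contributes the summands $u_i$ and $v_j$.
\item Draw $\ell_2$ independent positions with probabilities $\rho_i\gamma_j$.
Let $\Delta$ be $4/\delta$ times the largest observed value of
$|R_{ij}|/(\rho_i\gamma_j)$. If $\Delta=0$, output $X$ and stop.
\item Call a pair $(A,B)$ {\em admissible} if $\|A_{i,:}\|_1\le L\Delta\rho_i$
and $\|B_{j,:}\|_1\le L\Delta\gamma_j$ for all $i,j$. Compute a nearly best
admissible pair by Lemma \ref{lelabel}, and output the matrix $X(A,B)$ of
(\ref{eqchart}).
\end{enumerate}
\end{description}
\end{algorithm}

\begin{theorem}\label{thref}
With probability at least $1-5\delta$ the output of Algorithm \ref{algref}
satisfies
$$\|W-X'\|_1\le(1+\beta)\,\opt+16\delta\,\|W-X\|_1 .$$
Stages 1 and 2 are cheap. Stage 3 reads $\poly(r/\delta)(m+n)$ entries and uses
$2^{\poly(r/\delta)}(m+n)$ flops.
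\end{theorem}

If $D=0$, then $\Delta=0$ and $X'=X$. The next three subsections prove the theorem
for $D>0$.

\subsection{A rank-one bound on the gain}

\begin{lemma}\label{ledom}
With probability at least $1-\delta$, after stage 1 there is a set $\Omega_0$ of
positions such that
\begin{equation}\label{eqdom}
g(\Omega_0)\le\beta\,\opt+12\delta D,\qquad
g_{ij}\le\Gamma_2D\rho_i\gamma_j\ \text{ for }(i,j)\notin\Omega_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\pi_{i\cdot}$ and $\pi_{\cdot j}$ be the row and column sums of $\pi$. Call a
position $(i,j)\notin\mathcal U$ {\em typical} if
\begin{itemize}
\item[(a)] $g_{ij}>\delta Dx_iy_j$,
\item[(b)] $\|R_{i,:}\|_1\le\kappa Dx_i/\delta$ and
$\|R_{:,j}\|_1\le\kappa Dy_j/\delta$,
\item[(c)] $\pi_{i\cdot}\ge\delta x_i/\Gamma_1$ and
$\pi_{\cdot j}\ge\delta y_j/\Gamma_1$.
\end{itemize}
The positions that violate (a) have gain at most $\delta D$. The rows that violate
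(b) have $x$-mass at most $\delta/\kappa$, and so gain at most $\delta D$ by
(\ref{eqgain}). Outside $\mathcal U$ we have $g_{ij}\le\Gamma_1D\pi_{ij}$, and so
the rows that violate (c) have gain at most $\delta D$ there. The same holds for
the columns. By Theorem \ref{thsample}, the positions that are not typical have
total gain at most $\beta\,\opt+11\delta D$.

Say that row $i$ is {\em hit} if $(i,j_t)$ is typical for some $t$. Then (a) and
(b) give $\rho_i\ge\delta^2x_i/(2\ell_1\kappa)$. Let $w_i$ be the sum of $y_j$
over the typical positions of row $i$. These positions have gain at most
$\kappa Dx_iw_i$. By (c), the row is not hit with probability at most
$\exp(-\ell_1\delta w_i/\Gamma_1)$. Since $we^{-aw}\le1/a$, the expected gain at
the typical positions of the rows that are not hit is at most
$$\sum_i\kappa Dx_i\,\frac{\Gamma_1}{\ell_1\delta}\le\frac{\delta^2D}2 .$$
Define hit columns symmetrically. By Markov's inequality, with probability at
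least $1-\delta$ the typical positions whose row or column is not hit have gain
at most $\delta D$. Let $\Omega_0$ consist of them and of all positions that are
not typical. Outside $\Omega_0$,
$$g_{ij}\le\kappa Dx_iy_j\le\kappa D(2\ell_1\kappa/\delta^2)^2\rho_i\gamma_j
=\Gamma_2D\rho_i\gamma_j .\qedhere$$
\end{proof}

\subsection{The scale and the existence of a good admissible pair}

\begin{lemma}\label{leadm}
Suppose that (\ref{eqdom}) holds. With probability at least $1-2\delta$, after
stage 2 we have $\Delta\le\Gamma_3D$, and some admissible pair satisfies
\begin{equation}\label{eqadm}
\|W-X(A,B)\|_1\le(1+\beta)\,\opt+14\delta D .
\end{equation}
Here $X(O,O):=X$ also when $\Delta=0$.
\end{lemma}

\begin{proof}
Each value observed at stage 2 has mean at most $D$. With probability at least
$1-\delta$ their sum is at most $\ell_2D/\delta$, and then $\Delta\le\Gamma_3D$.

If $D\le(1+\beta)\opt+14\delta D$, then the pair $(O,O)$ satisfies (\ref{eqadm}).
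Otherwise the gain outside $\Omega_0$ is at least
$D-\opt-g(\Omega_0)\ge2\delta D$. Consider the variable that equals
$g_{ij}/(\rho_i\gamma_j)$ outside $\Omega_0$ and vanishes on $\Omega_0$. It is at
most $\Gamma_2D$ and has mean at least $2\delta D$, and so it exceeds $\delta D$
with probability at least $\delta/\Gamma_2$. Hence $\Delta\ge4D$, except with
probability at most $e^{-1/\delta}\le\delta$.

Now Lemma \ref{lechart} gives $X_\star=X(\bar A,\bar B)$, where $\bar A$ and
$\bar B$ have $l_1$-norms at most $\Gamma_0\Delta$. Let $\mathcal I$ and
$\mathcal J$ be the sets of rows of $\bar A$ and $\bar B$ that violate
admissibility. Then $\rho(\mathcal I)$ and $\gamma(\mathcal J)$ are at most
$\Gamma_0/L$. Replace these rows by zeros to obtain an admissible pair $(A,B)$.
Let $\Omega$ be the set of positions with $i\in\mathcal I$ or $j\in\mathcal J$.
Outside $\Omega$ we have $X(A,B)=X_\star$.

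By (\ref{eqchart}), the matrix $Z:=X(A,B)-X$ coincides with $U\Sigma S^{-1}B^T$
in the rows of $\mathcal I$ and with $AV^T$ in the columns of $\mathcal J$. Bounds
(\ref{equv}) give
\begin{equation}\label{equrho}
\|U_{i,:}\|_1\le4r^2\rho_i,\qquad\|V_{j,:}\|_1\le4r^2\gamma_j ,
\end{equation}
and so $\sum_\Omega|Z_{ij}|\le8r^2\Gamma_0^2\Delta/L$. On $\Omega$ we have
$|R_{ij}-Z_{ij}|\le|N_{ij}|+g_{ij}+|Z_{ij}|$. Therefore
$$\|W-X(A,B)\|_1\le\opt+g(\Omega_0)+\frac{2\Gamma_0\Gamma_2D}L
+\frac{8r^2\Gamma_0^2\Gamma_3D}L\le(1+\beta)\,\opt+13\delta D .\qedhere$$
\end{proof}

\subsection{Computation of a nearly best admissible pair}\label{slabel}

\begin{lemma}\label{lelabel}
Let $\Delta>0$ and $\delta':=\delta/\Gamma_3$. By reading $\poly(r/\delta)(m+n)$
entries and using $2^{\poly(r/\delta)}(m+n)$ flops, one can compute an admissible
pair. With probability at least $1-2\delta$ its error $\|W-X(A,B)\|_1$ exceeds the
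least error of an admissible pair by at most $2\delta'\Delta$.
\end{lemma}

\begin{proof}
By (\ref{equrho}), an admissible pair does not change the rows of $X$ with
$\rho_i=0$ or its columns with $\gamma_j=0$. We ignore them. Write
$A_{i,:}=\Delta\rho_i\xi_i^T$ and $B_{j,:}=\Delta\gamma_j\zeta_j^T$, where the
{\em labels} $\xi_i,\zeta_j$ lie in the $l_1$-ball of radius $L$ in $\mathbb R^r$.
By (\ref{eqchart}), the $(i,j)$ entry of $X(A,B)-X$ is
$\Delta\rho_i\gamma_jz_{ij}(\xi_i,\zeta_j)$, where
$$z_{ij}(\xi,\zeta):=\frac{V_{j,:}\,\xi}{\gamma_j}
+\frac{U_{i,:}\Sigma S^{-1}\zeta}{\rho_i}+\xi^T(\Delta S^{-1})\zeta .$$
The diagonal matrices $\Sigma S^{-1}$ and $\Delta S^{-1}$ have entries in $[0,1]$,
and $L\ge4r^2$. By (\ref{equrho}), $|z_{ij}|\le3L^2$, and $z_{ij}$ is
$2L$-Lipschitz in each label. The same bounds hold for
$$h_{ij}(\xi,\zeta):=\Big|\frac{R_{ij}}{\Delta\rho_i\gamma_j}-z_{ij}(\xi,\zeta)\Big|
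-\Big|\frac{R_{ij}}{\Delta\rho_i\gamma_j}\Big| .$$
The error of the pair equals $D$ plus $\Delta$ times the {\em value}
$\sum_{i,j}\rho_i\gamma_jh_{ij}(\xi_i,\zeta_j)$ of its labeling. Restrict the
labels to a $\frac{\delta'}{4L}$-net $\mathcal N$ of the ball, with
$|\mathcal N|\le(12L^2/\delta')^r$. This raises the least value by at most
$\delta'$. Let $(\xi^\circ,\zeta^\circ)$ be a best restricted labeling.

Independently draw $\ell$ columns $j_t$ from $\gamma$ and $\ell$ rows $i_t$ from
$\rho$, and read them. For every guess $(c_1,\dots,c_\ell)\in\mathcal N^\ell$ form
a candidate labeling in two passes, breaking ties by a fixed rule:
$$\xi_i:=\arg\min_{\xi\in\mathcal N}\sum_th_{ij_t}(\xi,c_t),\qquad
\zeta_j:=\arg\min_{\zeta\in\mathcal N}\sum_th_{i_tj}(\xi_{i_t},\zeta).$$
Consider the guess $c_t=\zeta^\circ_{j_t}$. For fixed $i$ and $\xi$, the first sum
divided by $\ell$ is an empirical mean with expectation
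$\sum_j\gamma_jh_{ij}(\xi,\zeta_j^\circ)$. By Hoeffding's lemma, its largest
deviation over $\xi\in\mathcal N$ has expectation at most
$$e_\ell:=3L^2\sqrt{2\ln(2|\mathcal N|)/\ell}.$$
Thus replacing $\xi^\circ$ by $\xi$ raises the value by at most $2e_\ell$ in
expectation. The labels $\xi_i$ do not depend on the sampled rows. By the same
argument, replacing $\zeta^\circ$ by $\zeta$ adds at most another $2e_\ell$.
Choose $\ell=\poly(r/\delta)$ so that $4e_\ell\le\delta\delta'/2$. The excess over
the best restricted value is nonnegative. By Markov's inequality it is at most
$\delta'/2$ with probability at least $1-\delta$.

Finally, estimate the values of all $|\mathcal N|^\ell$ candidates from one fresh
sample of positions, drawn with probabilities $\rho_i\gamma_j$. By Hoeffding's
inequality and the union bound,
$O\big(L^4\delta'^{-2}(\ell\ln|\mathcal N|+\ln(2/\delta))\big)=\poly(r/\delta)$
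positions make all estimates accurate within $\delta'/4$ with probability at least
$1-\delta$. Output the candidate with the least estimate. The total loss in value
is at most $\delta'+\delta'/2+\delta'/2$. We have read $\ell$ rows, $\ell$
columns, and $\poly(r/\delta)$ further entries, and used
$|\mathcal N|^{\ell+1}\poly(r/\delta)(m+n)$ flops.
\end{proof}

If $\Delta\le\Gamma_3D$, then $2\delta'\Delta\le2\delta D$. Hence Lemmas
\ref{ledom}--\ref{lelabel} together prove Theorem \ref{thref}.

\subsection{The proof of Theorem \ref{thup}}

Put $\delta:=\epsilon/(300r)$. Run Algorithm \ref{algca}, and then apply Algorithm
\ref{algref} successively $8r$ times. The costs are as claimed. By Theorems
\ref{thca} and \ref{thref}, with probability at least $1-50r\delta\ge5/6$ the
final error is at most
$$\Big(\frac{1+\beta}{1-16\delta}+(16\delta)^{8r}(16/\delta^2)^r\Big)\opt .$$
We have $16\delta\le\sqrt\delta$ and $16/\delta^2\le\delta^{-3}$, and so the
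second term in the parentheses is at most $\delta$. The first term is at most
$1+\beta+64\delta$. Their sum is at most $1+\beta+\epsilon$. \qed

\medskip

Corollary \ref{comain} follows from Theorems \ref{thlow} and \ref{thup} with
$\epsilon=\min\{1,\alpha-1-\beta\}$.

\Part{PART III. SUMMARY}

\section{Summary and Research Directions}

For a fixed rank and a fixed ratio, a crude LRA supports superfast refinement
under the $l_1$-norm exactly when its error is $o(\sigma_r(W_0))$. The cost of a
nearly optimal refinement is linear in $m+n$ exactly when
$\eta=O(\min\{m,n\}^{-1/2})$ under the Frobenius promise, and when
$\eta=O(\min\{m,n\}^{-3/4})$ under the spectral one. Our algorithm serves to
establish these orders. Its constants are far too large for practical use, and we
report no numerical tests.

The following questions remain open.

(i) What is the cost under the spectral promise at $\alpha=2$? Our bounds place
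it between the orders $m+n+\eta^2mn$ and $m+n+\eta^{4/3}mn$.

(ii) In Theorem \ref{thlow} the coefficients of $mn$ do not grow with $r$ or as
$\alpha\to1$. Can the same be achieved in Theorem \ref{thup}?

(iii) Which exponents and which threshold ratio govern refinement under the
entrywise $l_p$-norms for $1<p<2$?

\end{document}
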